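\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hr}{\hat\rho}
\newcommand{\lo}{\underline{g}}
\newcommand{\CE}{\mathbf{G}}

\title{How Often Must Long-Term Constraints Be Observed?\\
The Exact Price of Best-of-Both-Worlds Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online optimization with long-term constraints when rewards are observed immediately, but constraints are observed only when the learner calls an \emph{audit}. Known best-of-both-worlds algorithms observe the constraints in all $T$ rounds. They have $\tilde O(\sqrt T)$ violation and regret under stochastic constraints. Under adversarial constraints with feasibility margin $\rho$, they keep the violation bound and earn a $\rho/(1+\rho)$ fraction of the optimum. We show that the number of audits necessary and sufficient for these guarantees, with the fraction relaxed to $(\rho-\eps)/(1+\rho)$, is
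\[
(1+o(1))\max\left\{\tfrac14\log_{1+\eps}T,\ \tfrac12\log_{1+\rho}T\right\}.
\]
This is a cost of handling the two worlds together: the stochastic world alone takes $O(\log\log T)$ audits, and the adversarial world alone takes $O(1)$. Our algorithm works with bandit feedback, adaptive adversaries, and an unknown, possibly mixed, strictly feasible strategy. Like the algorithm of Castiglioni et al.\ (2022), it uses a lower bound on $\rho$ and repays violations in a recovery phase. Later work removed both features. We prove that giving up either one makes the number of audits polynomial in $T$, and so does taking $\eps=0$.
\end{abstract}

\section{Introduction}

In online optimization with long-term constraints, a learner picks actions $x_1,\dots,x_T$, collects rewards $f_t(x_t)$, and must keep each coordinate of $\sum_t g_t(x_t)$ from growing much above zero. Castiglioni, Celli, Marchesi, Romano and Gatti~\cite{source} gave the first \emph{best-of-both-worlds} algorithm for this problem. It has no regret if the $g_t$ are i.i.d., and it earns a $\rho/(1+\rho)$ fraction of the optimum if they are adversarial. Here $\rho$ is the largest margin by which one strategy satisfies the constraints. After every round, their algorithm checks whether the accumulated violation can still be repaid. Just before this becomes impossible, it starts a \emph{recovery phase}.

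We ask how often such a check is needed. Constraints can be much harder to observe than rewards. An advertiser sees a click at once, but may have to request a report to learn its return on investment or the demographics it has reached. We therefore let the learner see past constraint values only through \emph{audits}, and we count the audits.

The two worlds make conflicting demands. To have no regret in the stochastic world, the learner must rely on actions that have looked feasible so far. An adversary can make these actions costly right after an audit. Generic batching does not resolve the conflict, since updating a regret minimizer only $N$ times degrades its guarantee to order $T/\sqrt N$.

\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\toprule
& Adv.\ fraction & Bound on $\rho$ given & Violation at & Audits\\
\midrule
\cite{source} & $\frac{\rho}{1+\rho}$ & yes & round $T$ & $T$\\[2pt]
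\cite{bcc,bccf} & $\frac{\rho}{1+\rho}$ & no & every round & $T$\\
\midrule
Theorem~\ref{thm:main} & $\frac{\rho-\eps}{1+\rho}$ & yes & round $T$ & $\Theta(\log T)$, exact constant\\
\midrule
Corollary~\ref{cor:poly}(a) & $\frac{\rho}{1+\rho}$ & yes & round $T$ & $\tilde\Omega(T^{1/4})$\\[2pt]
Corollary~\ref{cor:poly}(b) & any & yes & every round & $\tilde\Omega(T^{1/2})$\\
Corollary~\ref{cor:poly}(c) & any & no & round $T$ & $T^{\Omega(1)}$\\
\bottomrule
\end{tabular}
\caption{Audits for best-of-both-worlds guarantees with error $\tilde O(\sqrt T)$, up to factors polynomial in $1/\rho$. The last three rows are lower bounds for all algorithms.}
\label{tab}
\end{table}

\subsection{Original contributions}

We determine the optimal number of audits for finite action sets, including its leading constant (Theorem~\ref{thm:main}). The result can be read as a trade-off. Fix the margin $\rho$, ask for error $\tilde O(\sqrt T)$, and allow $N=c\ln T$ audits.
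\begin{itemize}
\item If $c<1/(2\ln(1+\rho))$, an algorithm with no regret in the stochastic world cannot even control its violation in the adversarial one.
\item If $c>1/(2\ln(1+\rho))$, the supremum of the attainable adversarial fractions is
\[
1-\frac{T^{1/(4N)}}{1+\rho}.
\]
\end{itemize}
Thus the fraction $1-1/\sqrt{1+\rho}$ becomes available as soon as the problem is solvable at all, and $\rho/(1+\rho)$ is the limit as $c\to\infty$.

The algorithm treats each unaudited round as a possible unit of debt, and audits when it might be unable to repay. It has three means of repayment. It can give up a small share of \emph{future} rewards. It can give up a larger share if its \emph{past} rewards exceed what the adversarial guarantee requires. Finally, it can \emph{save} in advance by playing safely, which is cheap when rewards are small. A learner that has earned $W$ has a reward surplus of order $W$ and can afford savings of order $T^{3/2}/W$. One of the two is always of order at least $T^{3/4}$, which is the source of the constant $1/4$.

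The lower bound uses three actions, one constraint, full feedback, and an oblivious adversary. It also shows that two features of~\cite{source} that were later eliminated, large temporary violations and a known bound on $\rho$, are both necessary when audits are scarce (Table~\ref{tab}).

\section{Related works}

\paragraph{Stochastic and adversarial constraints.}
Mannor et al.~\cite{mannor} ruled out no-regret learning under adversarial long-term constraints, which motivates the fractional guarantee of~\cite{source}. Castiglioni, Celli and Kroer~\cite{cck} and Bernasconi, Castiglioni and Celli~\cite{bcc} use weakly adaptive regret minimizers to avoid the recovery phase and the knowledge of $\rho$. The latter also show that $\rho/(1+\rho)$ is optimal against the best unconstrained action. Bernasconi et al.~\cite{bccf} obtain these guarantees through optimistic estimates of the constraints, assuming a strictly feasible pure action. Recent extensions cover corrupted constraints~\cite{stradi} and resource allocation~\cite{chiefari}. All these algorithms receive constraint feedback in every round. To our knowledge, the number of observations that their guarantees require has not been studied.

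\paragraph{Batched feedback and infrequent re-solving.}
In stochastic bandits, $O(\log\log T)$ batches suffice for $\tilde O(\sqrt T)$ regret~\cite{cds,perchet,gao}. Qiao and Wu~\cite{qiao} study batches imposed by the environment. In stochastic resource allocation, re-solving times that accumulate near the horizon go back at least to Jasin and Kumar~\cite{jasin}; see also~\cite{ma,li}. There, consumption is always visible and the aim is to save computation. Our schedule guards against unobserved changes, and it has to depend on the rewards to be optimal (Remark~\ref{rem:fixed}).

\paragraph{Techniques that we borrow.}
The two-phase structure and the mixing of an optimal strategy with a strictly feasible one come from~\cite{source}. Testing for stochastic behavior and then switching goes back to~\cite{bs}. Our play phase runs \textsc{Exp3-IX}~\cite{neu} on optimistic feasible sets, as in~\cite{bccf}. It starts with uniform exploration, as in~\cite{stradi}, and refreshes its estimates on the grid of~\cite{cds}. Our recovery phase adapts entropy-regularized LPBoost~\cite{erlp}. Spending a reward surplus is familiar from conservative bandits~\cite{conservative}, and hard instances with a valuable late action are standard for budget constraints~\cite{bg,ft}.

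\section{Preliminaries}

There are $K\ge2$ actions and $m$ constraints. Let $\Xi$ be the set of distributions on $[K]$, and let $u$ be the uniform one. Functions of actions are extended linearly to $\Xi$. In round $t$, the environment picks $f_t:[K]\to[0,1]$ and $g_t:[K]\to[-1,1]^m$, knowing everything that happened in earlier rounds. The learner simultaneously draws $x_t$. Its reward and violation after $t$ rounds are
\[
W^t:=\sum_{s\le t}f_s(x_s),\qquad V^t:=\max_{i\in[m]}\sum_{s\le t}g_{s,i}(x_s).
\]

\subsection{Audits}

After round $t$, the learner sees $f_t(x_t)$ under \emph{bandit feedback} and $f_t$ under \emph{full feedback}. It may then call an \emph{audit}. For all $s\le t$, the audit reveals $g_s(x_s)$ under bandit feedback and $g_s$ under full feedback. There is no other constraint feedback.

We say that a round yields a \emph{sample} of action $a$ if a later audit would reveal the constraint values of $a$ in that round. We set $d:=K$ under bandit feedback and $d:=1$ under full feedback.

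\subsection{Baselines and guarantees}

Constraints are \emph{stochastic} if each $g_t$ is drawn from a fixed distribution, independently of the past. Then $\bar g$ is their mean and $\rho:=\max_{\xi\in\Xi}\min_i-\bar g_i(\xi)$. For \emph{adversarial} constraints, $\bar g:=\frac1T\sum_tg_t$ and $\rho:=\max_{\xi\in\Xi}\min_{t,i}-g_{t,i}(\xi)$. In both cases $\xi^\circ$ denotes a mixture attaining $\rho$, rewards are arbitrary, and, following~\cite{source},
\[
\OPT:=\max\Big\{\sum_{t\le T}f_t(\xi):\ \xi\in\Xi,\ \bar g(\xi)\le0\Big\}.
\]
The learner knows $T$ and a lower bound $\hr\in(0,1]$ on $\rho$. It knows neither $\rho$ nor $\xi^\circ$.

\begin{definition}
Let $\eps\in[0,\hr]$. An algorithm is \emph{$(\hr,\eps,E,\delta)$-good} if it satisfies both of the following.
\begin{itemize}
\item[(S)] Under stochastic constraints with $\rho\ge\hr$, with probability at least $1-\delta$, we have $V^T\le E$ and $W^T\ge\OPT-E$.
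\item[(A)] Against every adversary, with probability at least $1-\delta$, if $\rho\ge\hr$ then $V^T\le E$ and $W^T\ge\frac{\rho-\eps}{1+\rho}\OPT-E$.
\end{itemize}
Let $N^\star$ be the least $N$ such that some good algorithm calls at most $N$ audits in every run.
\end{definition}

\begin{theorem}\label{thm:main}
Fix $K\ge3$, $m\ge1$, $0<\eps\le\hr\le1$, and $c\in(0,1/2)$. Let $\delta=1/T$ and $\sqrt T\ln^2T\le E\le T^{1-c}$. Under either type of feedback, as $T\to\infty$,
\[
N^\star=(1+o(1))\max\left\{\frac12\log_{1+\eps}\frac TE,\ \log_{1+\hr}\frac TE\right\}.
\]
\end{theorem}

Sections~\ref{sec:alg}--\ref{sec:adv} give the upper bound, and Section~\ref{sec:lb} gives the lower bound. All proofs are in Appendix~\ref{app}.

\subsection{Regret minimizers on moving sets}

Set $L:=\ln(20KmT/\delta)$, $\nu:=\sqrt{L/(dT)}$, and $R:=5\sqrt{dTL}$. We use the following regret minimizer (RM), taken from~\cite{bccf}. It keeps a distribution $\tilde p$, initially $u$. When called with a closed convex set $P_t\subseteq\Xi$, it draws $x_t$ from
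\[
p_t:=\arg\min_{p\in P_t}\KL(p\|\tilde p).
\]
If $P_t$ has no point of finite divergence, it uses $p_t:=\tilde p$. It then sets $\tilde p(a)\propto p_t(a)e^{-\nu\hat\ell_t(a)}$. Here $\ell_t:=1-f_t$, and $\hat\ell_t(a)$ equals $\ell_t(a)$ under full feedback and $\ell_t(a)\mathbf 1[x_t=a]/(p_t(a)+\nu)$ under bandit feedback. We need a version of its guarantee that holds at all times.

\begin{lemma}\label{lem:rm}
Let $dL\le T$. With probability at least $1-Ke^{-L}$, the following holds for every initial segment of the calls and every $\xi$ lying in all their sets: each of these calls has $p_t\in P_t$, and the sum of $f_t(\xi)-f_t(x_t)$ over them is at most $R$.
\end{lemma}

\section{An algorithm with few audits}\label{sec:alg}

The algorithm takes an accuracy $\gamma\in(0,\eps/12]$ and a tolerance $H\in[1,T]$. It uses the constants
\[
T_0:=\left\lceil\frac{3dL}{\gamma^3}\right\rceil,\quad
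k:=\left\lceil\frac{64\ln K}{\gamma^3}\right\rceil,\quad
J:=\lceil\log_2\log_2T\rceil,\quad
M:=T_0+4(J+4)\sqrt{dTL}.
\]
We assume $T\ge4T_0$. The error of the algorithm will be
\begin{equation}\label{eq:err}
\mathcal E:=M+2kT_0+9R+2H\ln(1+T)=\tilde O\big(\sqrt{dT}+H+d/\gamma^6\big).
\end{equation}

\paragraph{How to estimate the constraints.}
An \emph{exploratory} round draws $x_t$ from $u$. Take a block of $n$ rounds, each exploratory with probability $\pi$. Its \emph{block estimate} at action $a$ is $d/(\pi n)$ times the sum of the samples of $a$ from its exploratory rounds, clipped to $[-1,1]^m$.

The algorithm starts with $T_0$ exploratory rounds, whose block estimate is $\hat g_0$. At a later round $t$, let $c_t(a)$ be the number of samples of $a$ already revealed, and let $\mu_t(a)$ be their mean. Define
\[
\lo_{t,i}(a):=\max\Big\{-1,\ \min\big\{\hat g_{0,i}(a)+\gamma,\ \mu_{t,i}(a)-\sqrt{2L/c_t(a)}\big\}\Big\},
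\qquad P_t:=\{\xi\in\Xi:\lo_t(\xi)\le0\},
\]
with $\lo_{t,i}(a):=-1$ if $c_t(a)=0$. Different actions are sampled at different times, so an adversary can make $\mu_t(\xi^\circ)$ positive. The cap $\hat g_0+\gamma$ keeps $\xi^\circ$ strictly feasible for $\lo_t$ even then. Estimates are refreshed when a sample count reaches the grid
\[
\mathcal S:=\{s_0,\dots,s_J\}\cup\{S,2S,\dots\},\qquad S:=\lceil T/d\rceil,\quad s_j:=\lceil S^{1-2^{-j}}\rceil.
\]

\paragraph{How to schedule the audits.}
The \emph{saving rate}, the \emph{planned savings}, and the \emph{credit line} are, respectively,
\begin{gather*}
q_t:=\frac{H}{2(H+W^{t-1})},\qquad C^t:=\gamma\sum_{T_0<s\le t}q_s,\\
A^t:=\min\big\{(\hr-6\gamma)(T-t),\ (\eps-6\gamma)(T-t)+\gamma W^t\big\}.
\end{gather*}
All three can be computed without an audit. The first term in $A^t$ is a debt that can be repaid by giving up future rewards. The second is a debt whose repayment is compatible with the reward required in (A).

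\begin{algorithm}[ht]
\caption{Main algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State Play $T_0$ exploratory rounds, audit, and set $\tau\gets T_0$
\State $\xi_0\gets\arg\min_{\xi\in\Xi}\max_i\hat g_{0,i}(\xi)$; initialize an RM
\For{$t=T_0+1,\dots,T$}\Comment{Phase I: play}
 \State With probability $q_t$ draw $x_t\sim\xi_0$; otherwise call the RM with $P_t$
 \If{$t<T$ and (the sample count of $x_t$ is in $\mathcal S$, or $t-\tau\ge H+C^\tau+A^t$)}
  \State Audit and set $\tau\gets t$
  \If{$V^t>M-C^t$}\label{line:test}
   \State $T_1\gets t$; run \textsc{Recovery}$\big(6\gamma+A^t/(T-t)\big)$ and halt \Comment{Phase II: recovery}
  \EndIf
 \EndIf
\EndFor
\State $T_1\gets T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Recovery}$(\eps')$ on the last $n=T-T_1$ rounds}\label{alg:rec}
\begin{algorithmic}[1]
\State If $n<kT_0$, play arbitrarily and return. Otherwise initialize a new RM and set $\phi_1\equiv-1$
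\For{$b=1,\dots,k$}
 \State $\xi_b\gets\arg\min_{\xi\in\Xi}\ \phi_b(\xi)+\frac{\gamma}{\ln K}\KL(\xi\|u)$
 \State $\rho_b\gets2\gamma-\phi_b(\xi_b)$ clipped to $[\hr,1]$; \ $\theta_b\gets(\rho_b-\eps')/(1+\rho_b)$
 \For{$\lfloor n/k\rfloor$ rounds}
  \State Explore w.p.\ $\gamma$; call the RM with $\Xi$ w.p.\ $\theta_b$; otherwise draw $x_t\sim\xi_b$
 \EndFor
 \State Audit, form the block estimate $\hat g_b$, and set $\phi_{b+1}(\xi)\gets\max\{\phi_b(\xi),\max_i\hat g_{b,i}(\xi)\}$
\EndFor
\State Play the leftover rounds (fewer than $k$) arbitrarily
\end{algorithmic}
\end{algorithm}

\paragraph{Deterministic properties.}
In Algorithm~\ref{alg:main}, the sample count includes unrevealed samples and the current round. We call an audit a \emph{safety audit} if $t-\tau\ge H+C^\tau+A^t$ when it is triggered. The next two lemmas hold in every run. The first bounds the debt, and the second is where the leading constant arises.

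\begin{lemma}\label{lem:debt}
$V^{T_1}\le M+H+2+A^{T_1}$.
\end{lemma}

\begin{lemma}\label{lem:count}
Let $U:=16T/(\gamma^2H)$. Algorithm~\ref{alg:main} calls at most
\[
\max\left\{\tfrac12\log_{1+\eps-6\gamma}U,\ \log_{1+\hr-6\gamma}U\right\}+d(J+2)+k+4
\]
audits.
\end{lemma}

\section{Analysis with stochastic constraints}\label{sec:stoc}

We first collect the concentration bounds used in both worlds. Let $Z_t$ indicate that an RM is called in round $t$. Let $z_t$ be its mean and $\sigma_t$ the law of $x_t$, both conditional on the past. In the play phase, let
\[
Y_{t,i}:=Z_t\,\lo_{t,i}(x_t)+(1-Z_t)\,\bar g_i(x_t),
\]
a quantity that we use only under stochastic constraints.

\begin{definition}
The event $\CE$ consists of the following conditions.
\begin{itemize}
\item[(i)] Both RMs satisfy the conclusion of Lemma~\ref{lem:rm}.
\item[(ii)] Each $\hat g_b$, $b\ge0$, is entrywise within $\gamma$ of the average of $g_t$ over its block.
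\item[(iii)] For each action $a$, the sum of $(z_t-Z_t)f_t(a)$ over any prefix of either phase is at most $\sqrt{2TL}$.
\item[(iv)] For each $i$, the sum of $g_{t,i}(x_t)-g_{t,i}(\sigma_t)$ over the recovery blocks is at most $\sqrt{2TL}$.
\end{itemize}
Under stochastic constraints, it includes two more.
\begin{itemize}
\item[(v)] Entrywise, $\hat g_0$ is within $\gamma$ of $\bar g$. For all $a$ and $c$, the mean of the first $c$ samples of $a$ is entrywise within $\sqrt{2L/c}$ of $\bar g(a)$.
\item[(vi)] For each $i$, the sums of $g_{t,i}(x_t)-\bar g_i(x_t)$ and of $Y_{t,i}-\mathbb E[Y_{t,i}\mid\text{past}]$ over any prefix of the play phase are each at most $\sqrt{2TL}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:event}
$\Pr(\CE)\ge1-\delta$.
\end{lemma}

Since the saving rate decays with the reward collected, saving costs little in either world.

\begin{lemma}\label{lem:play}
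On $\CE$, every $\xi$ that lies in all the sets $P_t$ of the play phase satisfies
\[
W^{T_1}\ge\sum_{t\le T_1}f_t(\xi)-E_1,\qquad E_1:=T_0+7R+2H\ln(1+T).
\]
\end{lemma}

Under stochastic constraints the planned savings are realized, so the condition in Line~\ref{line:test} is never met, whatever the rewards are.

\begin{theorem}\label{thm:stoc}
Suppose that constraints are stochastic and $\rho\ge\hr$. On $\CE$, we have $T_1=T$, $V^T\le M$, and $W^T\ge\OPT-E_1$.
\end{theorem}

\section{Analysis with adversarial constraints}\label{sec:adv}

The recovery phase has $k$ audits in which to learn both a safe mixture and its margin. The adversary may invalidate the current guess $\xi_b$ in any block. The next lemma bounds the total damage.

\begin{lemma}\label{lem:boost}
Let $e_b:=\phi_{b+1}(\xi_b)-\phi_b(\xi_b)\ge0$. Then $\sum_{b\le k}e_b\le\gamma k$.
\end{lemma}

The estimates $\rho_b$ are optimistic. Hence every block calls the RM often enough, wherever the adversary places the rewards.

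\begin{lemma}\label{lem:rec}
Suppose that $\rho\ge\hr$ in the adversarial sense, and let $\eps'\in[\eps,\hr]$ and $E_2:=2kT_0+2R$. On $\CE$, for every constraint $i$ and action $a$, \textsc{Recovery}$(\eps')$ satisfies
\[
\sum_{t>T_1}g_{t,i}(x_t)\le-(\eps'-6\gamma)(T-T_1)+E_2,\qquad
\sum_{t>T_1}f_t(x_t)\ge\frac{\rho-\eps'}{1+\rho}\sum_{t>T_1}f_t(a)-E_2.
\]
\end{lemma}

This yields (A), even against the best unconstrained action.

\begin{theorem}\label{thm:adv}
Suppose that constraints are adversarial. On $\CE$, if $\rho\ge\hr$ then
\[
V^T\le\mathcal E,\qquad W^T\ge\frac{\rho-\eps}{1+\rho}\max_{a\in[K]}\sum_{t\le T}f_t(a)-\mathcal E.
\]
\end{theorem}

\begin{remark}[Finite horizons]
With $H=\sqrt T$ and $\gamma=\eps/12$, the error is $\tilde O(\sqrt{dT}+d/\eps^6)$ and the number of audits is $O(\eps^{-1}\log T+d\log\log T+\eps^{-3}\log K)$. For fixed $K$, taking $\eps=1/\ln T$ gives the fraction $\rho/(1+\rho)-o(1)$ with $O(\log^3T)$ audits.
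\end{remark}

\begin{remark}[One world at a time]
The proof of Theorem~\ref{thm:stoc} does not use the safety audits, so (S) alone takes at most $d(J+2)+1$ audits. By Lemma~\ref{lem:rec} with $T_1=0$ and $\eps'=\eps$, (A) alone takes at most $k$ audits, a number independent of $T$.
\end{remark}

\section{Why fewer audits do not suffice}\label{sec:lb}

Let $K\ge3$ and grant the learner full feedback. For $r\in(0,1]$, the instance $\mathcal I_r$ is the same in every round. Action $\mathsf a$ has reward $r$ and constraint value $0$. Actions $\mathsf b$ and $\mathsf s$ have reward $0$ and constraint value $-\hr$. Any further actions are copies of $\mathsf s$, and any further constraints are copies of the first.

By (S), a good algorithm plays $\mathsf a$ in all but $E/r$ rounds, which limits its savings. Its total reward is at most $rT$, which limits its surplus. Together these limit the length of an unaudited window.

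\begin{lemma}\label{lem:window}
Let $0\le n<n'\le\hr T/2$ be integers such that
\[
n'>\min\{(1+\hr)n,\ (1+\eps)n+2rT\}+5E/r.
\]
On $\mathcal I_r$, with probability at least $1-2\delta$, an $(\hr,\eps,E,\delta)$-good algorithm audits after some round in $(T-n',T-n]$.
\end{lemma}

Define $\Lambda_\kappa(z):=\log_{1+\kappa}(1+\kappa z)$ for $\kappa>0$, and $\Lambda_0(z):=z$.

\begin{theorem}\label{thm:lb}
Let $\eps\in[0,\hr]$, $E\in[1,T]$, and $\delta<1/2$. On at least one of $\mathcal I_1$ and $\mathcal I_{\sqrt{E/T}}$, the expected number of audits of an $(\hr,\eps,E,\delta)$-good algorithm is at least
\[
(1-2\delta)\max\left\{\left\lfloor\Lambda_{\hr}\Big(\frac{\hr T}{12E}\Big)\right\rfloor,\
\left\lfloor\Lambda_\eps\Big(\frac{\hr}{16}\sqrt{\frac TE}\Big)\right\rfloor\right\}.
\]
\end{theorem}

Each of three natural strengthenings of the guarantee makes this number polynomial.

\begin{corollary}\label{cor:poly}
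Let $1\le E\le T/12$ and $\delta<1/2$. In each case below, the algorithm calls at least $(1-2\delta)\lfloor B\rfloor$ audits in some run.
\begin{itemize}
\item[(a)] It is $(\hr,0,E,\delta)$-good. Here $B=\frac{\hr}{16}\sqrt{T/E}$.
\item[(b)] It is $(\hr,\eps,E,\delta)$-good with $V^T$ replaced by $\max_tV^t$ in (A). Here $B=T/(4E)$.
\item[(c)] For some $p\ge0$, it is $(\hr,\hr,E/\hr^{\,p},\delta)$-good for all $\hr\in(0,1]$ at once. Here $B=(T/(12E))^{1/(p+2)}\ln2$.
\end{itemize}
\end{corollary}

\begin{remark}[Fixed calendars]\label{rem:fixed}
Deterministic audit times fixed in advance must hit both families of windows in the proof of Theorem~\ref{thm:lb}. Keep the windows of the first family that lie in the last $\sqrt{ET}$ rounds, and those of the second that lie before them. In the regime of Theorem~\ref{thm:main}, this forces $\frac12\log_{1+\hr}(T/E)+\frac12\log_{1+\eps}(T/E)-O(1)$ audits. Whenever $\eps<\hr$, this exceeds $N^\star$ by a constant factor.
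\end{remark}

\section{Applications and open problems}

\paragraph{Repeated auctions.}
In the bidding model of~\cite{source}, an action maps each of $n_v$ valuations to one of $n_b$ bids, so $\ln K=n_v\ln n_b$. Suppose that spending, return on investment, or demographic reach is available only through itemized reports, and that the margin assumption of~\cite{source} holds. For fixed $\eps$, a bidder then needs $O(\log T)$ reports. Under full feedback, all our bounds are polynomial in $n_v$ and $\ln n_b$. In a stochastic market, with high probability the bidder never enters recovery.

\paragraph{Open problems.}
We have not determined the number of audits at $\eps=0$, beyond the lower bound $\tilde\Omega(T^{1/4})$. Our leading constant is for fixed $K$ and $\eps$, and the lower-order term $k$ is large. Finding the right dependence on these parameters, and treating infinite action sets through black-box regret minimizers, remain open.

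\begin{thebibliography}{99}\small
\bibitem{bg} S.~Balseiro and Y.~Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. \emph{Management Science}, 2019.
\bibitem{bcc} M.~Bernasconi, M.~Castiglioni, and A.~Celli. No-regret is not enough! Bandits with general constraints through adaptive regret minimization. arXiv:2405.06575.
\bibitem{bccf} M.~Bernasconi, M.~Castiglioni, A.~Celli, and F.~Fusco. Beyond primal-dual methods in bandits with stochastic and adversarial constraints. arXiv:2405.16118.
\bibitem{bs} S.~Bubeck and A.~Slivkins. The best of both worlds: Stochastic and adversarial bandits. \emph{COLT}, 2012.
\bibitem{cck} M.~Castiglioni, A.~Celli, and C.~Kroer. Online learning under budget and ROI constraints via weak adaptivity. \emph{ICML}, 2024.
\bibitem{source} M.~Castiglioni, A.~Celli, A.~Marchesi, G.~Romano, and N.~Gatti. A unifying framework for online optimization with long-term constraints. \emph{NeurIPS}, 2022. arXiv:2209.07454.
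\bibitem{cds} N.~Cesa-Bianchi, O.~Dekel, and O.~Shamir. Online learning with switching costs and other adaptive adversaries. \emph{NeurIPS}, 2013.
\bibitem{chiefari} E.~F.~Chiefari, F.~E.~Stradi, M.~Castiglioni, and A.~Marchesi. Online resource allocation with general constraints. arXiv:2605.10519.
\bibitem{ft} G.~Fikioris and \'E.~Tardos. Approximately stationary bandits with knapsacks. \emph{COLT}, 2023.
\bibitem{freedman} D.~Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 1975.
\bibitem{gao} Z.~Gao, Y.~Han, Z.~Ren, and Z.~Zhou. Batched multi-armed bandits problem. \emph{NeurIPS}, 2019.
\bibitem{jasin} S.~Jasin and S.~Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. \emph{Mathematics of Operations Research}, 2012.
\bibitem{li} G.~Li, Z.~Wang, and J.~Zhang. Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.
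\bibitem{ma} W.~Ma, Y.~Cao, D.~H.~K.~Tsang, and D.~Xia. Optimal regularized online allocation by adaptive re-solving. arXiv:2209.00399.
\bibitem{mannor} S.~Mannor, J.~Tsitsiklis, and J.~Y.~Yu. Online learning with sample path constraints. \emph{JMLR}, 2009.
\bibitem{neu} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.
\bibitem{perchet} V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 2016.
\bibitem{qiao} M.~Qiao and K.~Wu. Adversarially batched online learning. arXiv:2611.17500.
\bibitem{stradi} F.~E.~Stradi, K.~Kalupahana, M.~Castiglioni, A.~Marchesi, and N.~Gatti. Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543.
\bibitem{erlp} M.~Warmuth, K.~Glocer, and S.~V.~N.~Vishwanathan. Entropy regularized LPBoost. \emph{ALT}, 2008.
\bibitem{conservative} Y.~Wu, R.~Shariff, T.~Lattimore, and C.~Szepesv\'ari. Conservative bandits. \emph{ICML}, 2016.
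\end{thebibliography}

\appendix
\section{Omitted proofs}\label{app}

We use two standard martingale inequalities.
\begin{itemize}
\item \emph{Azuma--Hoeffding.} Take at most $T$ martingale differences, each conditionally supported on an interval of length $2$. With probability at least $1-e^{-L}$, all their partial sums are at most $\sqrt{2TL}$.
\item \emph{Freedman}~\cite{freedman}. Take $n$ martingale differences whose absolute values and conditional variances are at most $v$. Their sum exceeds $n\gamma$ in absolute value with probability at most $2\exp\big(-n\gamma^2/(2v(1+\gamma/3))\big)$.
\end{itemize}

\subsection{Proof of the regret bound}

\begin{proof}[Proof of Lemma~\ref{lem:rm}]
We follow~\cite{neu,bccf}. All sums range over the given calls. Suppose that $\KL(\xi\|\tilde p)<\infty$ before a call. Since $\xi\in P_t$, we have $p_t\in P_t$, and the Pythagorean inequality gives $\KL(\xi\|p_t)\le\KL(\xi\|\tilde p)$. The exponential update then changes the divergence by
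\[
\nu\hat\ell_t(\xi)+\ln\sum_ap_t(a)e^{-\nu\hat\ell_t(a)}
\le\nu\big(\hat\ell_t(\xi)-\hat\ell_t(p_t)\big)+\frac{\nu^2}2\sum_ap_t(a)\hat\ell_t(a)^2.
\]
So the divergence stays finite, and telescoping yields
\begin{equation}\label{eq:omd}
\sum_t\big(\hat\ell_t(p_t)-\hat\ell_t(\xi)\big)\le\frac{\ln K}\nu+\frac\nu2\sum_{t,a}p_t(a)\hat\ell_t(a)^2.
\end{equation}
Under full feedback the right side is at most $\frac32\sqrt{TL}$, and Azuma--Hoeffding adds $\sqrt{2TL}$ to pass from $p_t$ to $x_t$.

Under bandit feedback, suppose that $x_t=a$ and let $y=\nu\ell_t(a)/p_t(a)$. Then $\nu\hat\ell_t(a)\le y/(1+y)\le\ln(1+y)$. Hence the conditional mean of $e^{\nu\hat\ell_t(a)}$ is at most $1+\nu\ell_t(a)\le e^{\nu\ell_t(a)}$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-Ke^{-L}$ we have $\sum_t(\hat\ell_t(a)-\ell_t(a))\le L/\nu$ for all $a$ and all initial segments. Moreover, $p_t(a)\hat\ell_t(a)^2\le\hat\ell_t(a)$ and $\hat\ell_t(p_t)=\ell_t(x_t)-\nu\sum_a\hat\ell_t(a)$. So \eqref{eq:omd} gives
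\[
\sum_t\big(\ell_t(x_t)-\ell_t(\xi)\big)\le\frac{2L}\nu+\frac32K(\nu T+L)\le5\sqrt{KTL}.\qedhere
\]
\end{proof}

\subsection{Proofs omitted from Section~\ref{sec:alg}}

\begin{proof}[Proof of Lemma~\ref{lem:debt}]
Let $\tau$ be the last audit strictly before $T_1$. Then $V^\tau\le M-C^\tau$, either by Line~\ref{line:test} or because $\tau=T_0\le M$. Either $T_1-1=\tau$, or no audit was triggered after round $T_1-1$. In both cases $T_1-1-\tau\le H+C^\tau+A^{T_1-1}$. Since $A^{T_1-1}\le A^{T_1}+1$,
\[
V^{T_1}\le V^\tau+T_1-\tau\le M+H+2+A^{T_1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
There is one initial audit, and there are at most $k$ in recovery. Sample counts are described by $d$ counters, one of which increases in each round. The values $s_j$ therefore trigger at most $d(J+1)$ audits, and the multiples of $S$ trigger at most $T/S\le d$.

Let $t_1<\dots<t_Q$ be the safety audits, and put $v_j:=T-t_j$. Since $C^t$ is nondecreasing,
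\begin{equation}\label{eq:gap}
v_{j-1}-v_j\ge H+C^{t_{j-1}}+A^{t_j}\qquad(2\le j\le Q).
\end{equation}
Let $\lambda_1:=\ln(1+\eps-6\gamma)$, $\lambda_2:=\ln(1+\hr-6\gamma)$, and $D:=\gamma\sqrt{TH}/4$, so that $T/D=\sqrt U$. It suffices to show that
\begin{equation}\label{eq:Q}
Q\le3+\ln(T/D)\max\{1/\lambda_1,\,2/\lambda_2\}.
\end{equation}
By \eqref{eq:gap} and $\eps\le\hr$, we always have $v_{j-1}\ge e^{\lambda_1}v_j$. Let $t^*:=\lceil T/2\rceil$. If $T_1<t^*$, all $v_j$ lie in $[D,T]$, and \eqref{eq:Q} follows. Otherwise define
\[
y:=\gamma(H+W^{t^*}),\qquad z:=D^2/y.
\]
Since $\gamma H\le y\le2\gamma T$, both $y$ and $z$ are at most $T/2$. We make two observations.

\emph{Savings stop the audits: $v_j\ge z$ for all $j<Q$.} If $t_j<t^*$, then $v_j\ge T/2\ge z$. Otherwise, note that $q_s\ge\gamma H/(2y)$ in each of the at least $T/4$ rounds $s\in(T_0,t^*]$. Thus \eqref{eq:gap} gives $v_j\ge C^{t^*}\ge\gamma^2TH/(8y)\ge z$.

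\emph{Rewards space out the audits: if $j\ge2$ and $v_j\le y$, then $v_{j-1}\ge e^{\lambda_2}v_j$.} Indeed, $t_j\ge t^*$, so $H+\gamma W^{t_j}\ge y\ge v_j$. Hence $H+A^{t_j}\ge(\hr-6\gamma)v_j$, and \eqref{eq:gap} applies.

If $y\le D$, then $z\ge D$, and the first observation gives $Q\le2+\ln(T/D)/\lambda_1$. If $y>D$, we count separately the last audit, the $v_j$ in $(y,T]$, and the $v_j$ in $[z,y]$. Since $y/z=(y/D)^2$,
\[
Q\le3+\frac{\ln(T/y)}{\lambda_1}+\frac{2\ln(y/D)}{\lambda_2}.
\]
The two logarithms are nonnegative and sum to $\ln(T/D)$, which proves \eqref{eq:Q}.
\end{proof}

\subsection{Proofs omitted from Section~\ref{sec:stoc}}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
Condition (i) fails with probability at most $2Ke^{-L}$, since $dL\le T_0\le T$.

For (ii), condition on the history at the start of a block, whose length is then a fixed $n\ge T_0$. Let $O_t$ indicate that round $t$ is exploratory and yields a sample of $a$. Given the past and $g_t$, this has probability $\pi/d$, where $\pi\in\{\gamma,1\}$. The martingale differences $g_{t,i}(a)(dO_t/\pi-1)$ have absolute value and conditional variance at most $d/\gamma$. By Freedman's inequality, the error of one entry exceeds $\gamma$ with probability at most $2e^{-n\gamma^3/(3d)}\le2e^{-L}$. Clipping does not increase the error. At most $T$ blocks are played.

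The same argument, applied to $dO_tg_{t,i}(a)-\bar g_i(a)$, gives the first part of (v). Under stochastic constraints, the successive samples of an action are i.i.d. So the second part of (v) follows from Hoeffding's inequality, with failure probability $2e^{-L}$ for each $(a,i,c)$.

Conditions (iii), (iv), and (vi) are $2K+3m$ applications of Azuma--Hoeffding. In total, the failure probability is at most $(4K+4KmT+2Km+3m)e^{-L}\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:play}]
Let $F_t:=\sum_{T_0<s\le t}f_s(\xi)$. By (i), (iii), and $\sqrt{2TL}\le R$, every $t\in[T_0,T_1]$ satisfies
\begin{equation}\label{eq:W}
W^t\ge\sum_{T_0<s\le t}(1-q_s)f_s(\xi)-2R\ge F_t/2-2R.
\end{equation}
We now bound $\sum_tq_tf_t(\xi)$. The rounds with $F_{t-1}<8R$ contribute at most $(8R+1)/2\le5R$. In the other rounds, \eqref{eq:W} gives $W^{t-1}\ge F_{t-1}/4$, so
\[
q_t\le\frac{2H}{4H+F_{t-1}}\le\frac{2H}{1+F_t}.
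\]
These rounds contribute at most $2H\sum_t(F_t-F_{t-1})/(1+F_t)\le2H\ln(1+T)$. The claim follows from the first inequality in \eqref{eq:W}, after charging $T_0$ for the initial rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoc}]
By (v), the cap $\hat g_0+\gamma$ is at least $\bar g$, and the lower confidence bound is at most $\bar g$. Therefore
\begin{equation}\label{eq:lcb}
0\le\bar g_i(a)-\lo_{t,i}(a)\le2\sqrt{2L}\,w_t(a),\qquad w_t(a):=\max\{1,c_t(a)\}^{-1/2}.
\end{equation}
In particular, every feasible mixture lies in every $P_t$, and $p_t\in P_t$. Also,
\[
\bar g_i(\xi_0)\le\max_{i'}\hat g_{0,i'}(\xi^\circ)+\gamma\le-\rho+2\gamma\le-\gamma.
\]
Hence $\mathbb E[Y_{t,i}\mid\text{past}]=(1-q_t)\lo_{t,i}(p_t)+q_t\bar g_i(\xi_0)\le-\gamma q_t$.

Next we bound $\sum_tw_t(x_t)$ over the play phase. Group the rounds by the counter that they increase and by its value $c$ before the round. The audit rule ensures that $c_t(x_t)$ is at least every element of $\mathcal S$ not exceeding $c$.
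\begin{itemize}
\item The value $c=0$ contributes at most $1$ per counter.
\item For $j<J$, the range $s_j\le c<s_{j+1}$ contributes at most $(s_{j+1}-1)/\sqrt{s_j}\le\sqrt S$ per counter.
\item Since $s_J\ge S/2$, the range $s_J\le c<S$ contributes at most $\sqrt S$ per counter.
\item All rounds with $c\ge S$ together contribute at most $T/\sqrt S\le d\sqrt S$.
\end{itemize}
The sum is thus at most $d(J+3)\sqrt S\le(J+3)\sqrt{2dT}$.

By \eqref{eq:lcb}, $\bar g_i(x_t)\le Y_{t,i}+2\sqrt{2L}\,w_t(x_t)$. Using (vi), every $t\le T_1$ in the play phase satisfies
\[
V^t\le T_0+2\sqrt{2TL}+4(J+3)\sqrt{dTL}-C^t\le M-C^t.
\]
So recovery never starts, and $V^T\le M$. Lemma~\ref{lem:play}, applied to a mixture attaining $\OPT$, gives the reward bound.
\end{proof}

\subsection{Proofs omitted from Section~\ref{sec:adv}}

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
Let $\eta:=\gamma/\ln K$. For $b\le k+1$, let $\Phi_b$ be the minimum of $\phi_b+\eta\KL(\cdot\|u)$, attained at $\xi_b$. Then $\Phi_1=-1$ and $\Phi_{k+1}\le1$. Write $\Delta_b:=\|\xi_{b+1}-\xi_b\|_1$.

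By Pinsker's inequality, the objective is $\eta$-strongly convex in the $\ell_1$ norm. The function $\phi_{b+1}-\phi_b$ is nonnegative and $2$-Lipschitz in that norm. Hence
\[
\Phi_{b+1}-\Phi_b\ge\frac\eta2\Delta_b^2+(\phi_{b+1}-\phi_b)(\xi_{b+1})
\ge\frac\eta2\Delta_b^2+\max\{0,\,e_b-2\Delta_b\}.
\]
Summing over $b$ gives $\sum_b\Delta_b^2\le4/\eta$ and $\sum_be_b\le2+2\sum_b\Delta_b$. By Cauchy--Schwarz, $\sum_be_b\le2+4\sqrt{k/\eta}$. By the choice of $k$, each of the two terms is at most $\gamma k/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Let $n=T-T_1$. If $n<kT_0$, both bounds are immediate. Otherwise, (ii) gives $\phi_b(\xi^\circ)\le-\rho+\gamma$. The regularizer takes values in $[0,\gamma]$, so $\phi_b(\xi_b)\le-\rho+2\gamma$. As $\hr\le\rho\le1$, it follows that
\begin{equation}\label{eq:rhob}
\rho\le\rho_b\le2\gamma-\phi_b(\xi_b).
\end{equation}

\emph{Violation.} In a round of block $b$,
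\[
g_{t,i}(\sigma_t)\le\gamma+\theta_b+(1-\theta_b-\gamma)g_{t,i}(\xi_b)\le2\gamma+\theta_b+(1-\theta_b)g_{t,i}(\xi_b).
\]
By (ii) and \eqref{eq:rhob}, the block average of $g_{t,i}(\xi_b)$ is at most $\phi_{b+1}(\xi_b)+\gamma\le-\rho_b+3\gamma+e_b$. Since $\theta_b-(1-\theta_b)\rho_b=-\eps'$, the block average of $g_{t,i}(\sigma_t)$ is at most $-\eps'+5\gamma+e_b$. By Lemma~\ref{lem:boost}, the sum over all rounds of all blocks is at most
\[
-(\eps'-6\gamma)k\lfloor n/k\rfloor\le-(\eps'-6\gamma)n+k.
\]
Condition (iv) and the leftover rounds add at most $R+k$.

\emph{Reward.} The map $y\mapsto(y-\eps')/(1+y)$ is increasing, so \eqref{eq:rhob} gives $\theta_b\ge(\rho-\eps')/(1+\rho)$ for all $b$. By (i) and (iii), the reward in the blocks is at least $\sum_b\theta_b\sum_{t\in\text{block }b}f_t(a)-2R$. The leftover rounds cost at most $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
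Let $a^*$ be a best action in hindsight. Let $F_{\rm I}$ and $F_{\rm II}$ be its total rewards up to and after round $T_1$. Set $\beta:=(\rho-2\gamma)/(1+\rho)$ and $\xi:=\beta a^*+(1-\beta)\xi^\circ$. By the cap and (ii), $\lo_{t,i}(\xi^\circ)\le-\rho+2\gamma$. Hence
\[
\lo_{t,i}(\xi)\le\beta-(1-\beta)\rho+2\gamma=0,
\]
and Lemma~\ref{lem:play} gives $W^{T_1}\ge\beta F_{\rm I}-E_1$. If $T_1=T$, then $A^{T_1}=0$, and Lemma~\ref{lem:debt} completes the proof.

Otherwise, let $n=T-T_1$. Recovery is called with
\[
\eps'=6\gamma+A^{T_1}/n=\min\{\hr,\ \eps+\gamma W^{T_1}/n\}\in[\eps,\hr].
\]
Lemmas~\ref{lem:debt} and~\ref{lem:rec} give $V^T\le M+H+2+E_2\le\mathcal E$. For the reward, note that $(\eps'-\eps)F_{\rm II}\le\gamma W^{T_1}$. By Lemma~\ref{lem:rec},
\begin{align*}
W^T&\ge\Big(1-\frac\gamma{1+\rho}\Big)W^{T_1}+\frac{\rho-\eps}{1+\rho}F_{\rm II}-E_2\\
&\ge\frac{\rho-3\gamma}{1+\rho}F_{\rm I}+\frac{\rho-\eps}{1+\rho}F_{\rm II}-E_1-E_2.
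\end{align*}
The claim follows from $3\gamma\le\eps$ and $E_1+E_2\le\mathcal E$.
\end{proof}

\subsection{Proofs omitted from Section~\ref{sec:lb}}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Define an oblivious instance $\mathcal I'$ by making two changes to $\mathcal I_r$. In the last $n'$ rounds, $\mathsf a$ has constraint value $1$. In the last $n$ rounds, $\mathsf b$ has reward $1$ and constraint value $1$. Both instances have margin exactly $\hr$. In $\mathcal I'$, action $\mathsf b$ is feasible on average because $n\le\hr(T-n)$, so $\OPT\ge n$.

Run the algorithm on both instances with the same random seed. With probability at least $1-2\delta$, the conclusion of (S) holds on $\mathcal I_r$ and that of (A) holds on $\mathcal I'$. Suppose that, in addition, the run on $\mathcal I_r$ has no audit in the window. Then the two runs play the same actions through round $T-n$.

By (S), at most $E/r$ of these actions differ from $\mathsf a$. So on $\mathcal I'$ we have $V^{T-n}\ge n'-n-2E/r$. Let $y$ be the number of plays of $\mathsf a$ or $\mathsf b$ in the last $n$ rounds of $\mathcal I'$. The two inequalities in (A) imply
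\[
n'-n-2E/r+y-\hr(n-y)\le E,\qquad rT+y\ge\frac{\hr-\eps}{1+\hr}\,n-E.
\]
The first gives $n'\le(1+\hr)n-(1+\hr)y+3E/r$. The second, with $y\ge0$, gives
\[
(1+\hr)y\ge\max\{0,\ (\hr-\eps)n-2rT-2E\}.
\]
Together they contradict the assumption on $n'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take $(r,\kappa,h)$ to be either $(1,\hr,6E)$ or $(\sqrt{E/T},\eps,8\sqrt{ET})$. Define $n_0:=0$ and $n_{j+1}:=\lfloor(1+\kappa)n_j+h\rfloor$. In the first case $h-1\ge5E/r$, and in the second $h-1\ge7\sqrt{ET}=2rT+5E/r$. So each pair $(n_j,n_{j+1})$ satisfies the strict inequality of Lemma~\ref{lem:window}.

Moreover, $n_j\le h\sum_{l<j}(1+\kappa)^l\le\hr T/2$ whenever $j\le\Lambda_\kappa(\hr T/(2h))$. We obtain $\lfloor\Lambda_\kappa(\hr T/(2h))\rfloor$ disjoint windows $(T-n_{j+1},T-n_j]$. On $\mathcal I_r$, each contains an audit with probability at least $1-2\delta$.
\end{proof}

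\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Part (a) is Theorem~\ref{thm:lb} with $\eps=0$.

For (b), take any window of $\lfloor3E\rfloor+1\le4E$ rounds. Modify $\mathcal I_1$ by giving $\mathsf a$ constraint value $1$ in that window, and couple the two runs as in Lemma~\ref{lem:window}. If the conclusion of (S) holds on $\mathcal I_1$ and the window has no audit, the modified run has violation greater than $3E-2E=E$ at the end of the window. Hence each of $\lfloor T/(4E)\rfloor$ disjoint windows is audited on $\mathcal I_1$ with probability at least $1-2\delta$.

For (c), apply Theorem~\ref{thm:lb} with $\hr=(12E/T)^{1/(p+2)}$ and error $E/\hr^{\,p}=\hr^2T/12\in[1,T]$. Its first term involves $\Lambda_{\hr}(1/\hr)=\ln2/\ln(1+\hr)\ge(\ln2)/\hr$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Run Algorithm~\ref{alg:main} with $\gamma=(\ln T)^{-1/4}$ and $H=E/(\ln T)^{3/2}$. For large $T$ these values are admissible and $T\ge4T_0$. By \eqref{eq:err},
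\[
\mathcal E=O\big(\sqrt{T\ln T}\,\ln\ln T+E/\sqrt{\ln T}\big)=o(E).
\]
By Lemma~\ref{lem:event} and Theorems~\ref{thm:stoc} and~\ref{thm:adv}, the algorithm is $(\hr,\eps,E,1/T)$-good for large $T$.

Since $\ln(T/E)\ge c\ln T$, we have $\ln U=(1+o(1))\ln(T/E)$ and $d(J+2)+k=o(\ln(T/E))$. As $\gamma\to0$, Lemma~\ref{lem:count} gives the upper bound on $N^\star$.

The two terms in Theorem~\ref{thm:lb} are at least $\log_{1+\hr}(T/E)-O(1)$ and $\frac12\log_{1+\eps}(T/E)-O(1)$, and $1-2\delta\to1$. This gives the matching lower bound. \qed

\end{document}
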